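# Testing for Coefficient Randomness with Stationary or Mildly Integrated Predictors: Minimax Rates under Conditional Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the standard deviation of a stationary random slope can be and still be detected in a predictive regression. The predictor is AR(1) with root $\rho\in(0,1)$. The innovations are martingale differences, and a known envelope bounds the joint strong mixing coefficients of the innovations and the slope.

First, let $\rho$ be fixed, the envelope be $A\lambda^j$, and the innovations and slope be bounded. If $\rho\le\lambda$, some random slopes cannot be detected at any sample size. If $\rho>\lambda$, put $\kappa=\log\rho/\log\lambda$. The minimax rate is then $T^{-(1-\kappa)/4}$ when the slope is independent of the innovations, and $T^{-(1-\kappa)^2/4}$ when it may depend on them.

Second, let $\rho=1-1/k$ with $k\to\infty$ and $k=o(T)$, let the envelope be $Aj^{-\gamma}$ with $\gamma>6$, and let twelfth moments be bounded. The minimax rate is $\max\{k^{-(2\gamma+3)/4},k^{-1/2}T^{-1/4}\}$ in both cases. The second term is the counterpart of the rate $T^{-3/4}$ of Nishi (2023a), and it is attainable exactly when $k\gtrsim T^{1/(2\gamma+1)}$. His modified Wald statistic can diverge under the null whenever $k=o(\sqrt T)$.

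## 1 Introduction

Empirical work on stock returns often allows the coefficient on a lagged predictor to move over time. If the movement is stationary, it shows up in the second moments of the data: the regression residual is more volatile when the predictor is large in absolute value. Return volatility, however, also responds to past shocks when the coefficient is constant, and the predictor is itself a weighted sum of past shocks. A test for coefficient randomness has to separate these two sources of volatility.

Nishi (2023a) addresses this for a local-to-unity predictor. Building on Lin and Teräsvirta (1999) and Nishi (2023b), he regresses squared residuals on the predictor and its square. Under conditional homoskedasticity, his Wald test detects a stationary coefficient with standard deviation of order $T^{-3/4}$. The test of Nyblom (1989) needs order $T^{-1/2}$. The coefficient may be correlated with the disturbance. Nishi then modifies the statistic so that the form of its null limit is preserved when the innovations are conditionally heteroskedastic, strong mixing martingale differences. He notes that the auxiliary regression can lose identification when the predictor is I(0). As a possible remedy he suggests the IVX instruments of Phillips and Magdalinos (2009).

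In this article we determine how far from a unit root any test can go. The answer depends on how the memory of the predictor compares with the memory allowed in the innovations.

For a fixed root $\rho$, no remedy exists under Nishi's mixing assumption, whether based on IVX or not. An i.i.d. random coefficient can generate exactly the same data as a constant coefficient with admissible innovations. The picture changes if the mixing coefficients are known to be at most $A\lambda^j$ with $\lambda<\rho$. For bounded processes we then find the exact order of the minimax rate. With $\kappa=\log\rho/\log\lambda$, it is $T^{-(1-\kappa)/4}$ for a coefficient independent of the innovations. Once dependence between the coefficient and the innovations is permitted, the factor $1-\kappa$ is squared. The reason is that the random coefficient can be concealed twice, first by the disturbance under the alternative and then by the disturbance under the null.

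For a mildly integrated root $\rho=1-1/k$, we keep Nishi's polynomial mixing rate $j^{-\gamma}$, $\gamma>6$, and assume twelve moments. Dependence between the coefficient and the innovations then has no effect on the rate. The rate $k^{-1/2}T^{-1/4}$, which reads $T^{-3/4}$ at $k=T$, remains attainable down to $k\asymp T^{1/(2\gamma+1)}$ and no further. Reaching this point requires a new statistic, because the modified Wald statistic can diverge under the null for any $k=o(\sqrt T)$.

Several ingredients have precedents. The link between random coefficients and heteroskedasticity is classical (Breusch and Pagan, 1979), and Tsay (1987) and Bera, Higgins and Lee (1992) represent ARCH models through random coefficients. Our Theorem 1 is that observation together with a bound on mixing coefficients. Using distant lags to separate a persistent signal from short-lived contamination is also familiar; see Hansen and Lunde (2014). The closest optimality results we know are those of Akharif, Fihri, Hallin and Mellouk (2020) on random coefficient detection and of Kotekal and Kundu (2023) on minimax heteroskedasticity testing. In both, the null errors are independent and homoskedastic, so the confounding studied here is absent. To our knowledge, the rates in Theorems 2 and 3 are new.

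Section 2 sets up the problem and treats a fixed root. Section 3 treats a mildly integrated root. Section 4 relates the results to Nishi's empirical application, and Section 5 concludes. Appendix A contains the proofs.

## 2 The Case of I(0) Predictor

### 2.1 Model and assumptions

We observe $x_0,\dots,x_T$ and $y_1,\dots,y_T$ from
$$
y_t=(\beta+\omega s_t)x_{t-1}+e_t,\qquad x_t=\rho x_{t-1}+u_t=\sum_{l\ge0}\rho^lu_{t-l}, \tag{1}
$$
where $\rho\in(0,1)$ and $\omega\ge0$. The null hypothesis is $\omega=0$. We write $k=1/(1-\rho)$. Apart from the root and the stationary initial condition, this is model (2) of Nishi (2023a), whose $(\varepsilon_{x,t},\varepsilon_{y,t},s_{\beta,t},\omega_\beta)$ is our $(u_t,e_t,s_t,\omega)$.

Let $\mathcal F_r^t$ be generated by $(u_j,e_j,s_j)$, $r\le j\le t$, and let
$$
\alpha(j)=\sup\{|P(E_1\cap E_2)-P(E_1)P(E_2)|:E_1\in\mathcal F_{-\infty}^0,\ E_2\in\mathcal F_j^\infty\}.
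$$
Fix $M\ge2$, $p\in[12,\infty]$ and a positive decreasing envelope $a(\cdot)$.

**Assumption 1.**

(i) $(u_t,e_t,s_t)$ is strictly stationary, and $\alpha(j)\le a(j)$ for all $j\ge1$.

(ii) $\|u_t\|_p,\|e_t\|_p,\|s_t\|_p\le M$, $\mathrm Eu_t^2=\mathrm Es_t^2=1$, and $\mathrm Es_t=0$.

(iii) $(u_t,e_t)$ is a martingale difference sequence (m.d.s.) with respect to $\mathcal F_{-\infty}^t$.

Let $\mathcal C_p(a)$ be the class of laws satisfying Assumption 1. Let $\mathcal C_p^{\rm ex}(a)$ be the subclass with an exogenous coefficient, meaning that $\{s_t\}$ is independent of $\{(u_t,e_t)\}$. Neither class imposes a model for the conditional variance.

For a class $\mathcal C$ and a test $\phi$ with values in $[0,1]$, define
$$
R_T(\phi;\mathcal C,r)=\sup_{P\in\mathcal C,\ \beta}\mathrm E_{P,\beta,0}\,\phi+\sup_{P\in\mathcal C,\ \beta,\ \omega\ge r}\mathrm E_{P,\beta,\omega}(1-\phi).
$$
As in Ingster and Suslina (2003), $r_T$ is the *minimax rate* over $\mathcal C$ if, for each $\epsilon\in(0,1)$, there are constants $c_0,K>0$ and tests $\phi_T$ such that
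$$
\liminf_{T\to\infty}\inf_\phi R_T(\phi;\mathcal C,c_0r_T)\ge1-\epsilon,\qquad \limsup_{T\to\infty}R_T(\phi_T;\mathcal C,Kr_T)\le\epsilon. \tag{2}
$$
Our lower bounds hold even when $\beta$ and $\rho$ are known. Our tests use neither. They are built from the OLS estimators $\hat\beta,\hat\rho$ (without intercept) and the residuals $\hat z_t=y_t-\hat\beta x_{t-1}$ and $\hat u_t=x_t-\hat\rho x_{t-1}$.

### 2.2 Failure of identification

Let $P^\circ$ be the law under which all $u_t,e_t,s_t$ are independent, $u_t$ and $s_t$ are uniform on $\{-1,1\}$, and $e_t$ has density $f(z)\propto(1-z^2)_+^6$. This law belongs to every class defined above.

**Theorem 1.** *Fix $\rho\in(0,1)$.*

*(i) For every $\omega>0$ there is a bounded stationary m.d.s. $(u_t,e_t)$, with mixing coefficients $O(\rho^j)$, under which the constant coefficient $\beta$ gives the data the same distribution as $(P^\circ,\beta,\omega)$.*

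*(ii) If $\inf_ja(j)/\rho^j>0$, there is $\omega_0>0$ such that $R_T(\phi;\mathcal C^{\rm ex}_\infty(a),\omega_0)\ge1$ for every $T$ and every test $\phi$.*

The process in (i) satisfies Assumption 4 of Nishi (2023a). So if a test has correct asymptotic level at each process satisfying that assumption, its asymptotic power against $(P^\circ,\beta,\omega)$ is at most that level, however large $\omega$ is. This applies in particular to IVX tests. Power at a fixed root requires a narrower null, and part (ii) shows that a geometric envelope $A\lambda^j$ can help against small $\omega$ only if $\lambda<\rho$.

### 2.3 A cross-product test and minimax rates

Let $a(j)=A\lambda^j$ with $0<\lambda<\rho$, and put
$$
\kappa=\frac{\log\rho}{\log\lambda}\in(0,1),\qquad g=\Big\lceil\frac{\log T}{2\log(1/\lambda)}\Big\rceil .
$$
Across a gap of $g$ periods, the dependence allowed in the innovations is of order $T^{-1/2}$. For $i\ge1$ define
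$$
D_T(i)=T^{-1/2}\sum_{t=i+g+1}^T\hat z_t^2\,\hat u_{t-i}\,\hat u_{t-i-g}.
$$
If $\hat\rho\in(\lambda,1)$, let $\hat\kappa=\log\hat\rho/\log\lambda$ and $\hat\imath=\max\{1,\lfloor(1-\hat\kappa)g/2\rfloor\}$. Otherwise let $\hat\imath=1$.

**Theorem 2.** *Let $\rho$ be fixed and $a(j)=A\lambda^j$, with $A>0$ and $0<\lambda<\rho<1$.*

*(i) The minimax rate over $\mathcal C_\infty^{\rm ex}(a)$ is $T^{-(1-\kappa)/4}$. It is attained by rejecting when $|D_T(1)|>K_0$.*

*(ii) The minimax rate over $\mathcal C_\infty(a)$ is $T^{-(1-\kappa)^2/4}$. It is attained by rejecting when $|D_T(\hat\imath)|>K_0$.*

*The constant $K_0$ depends only on $\epsilon,A,\lambda$ and $M$.*

To interpret (i), write $z_t=y_t-\beta x_{t-1}$. A natural repair of the Wald test would use $x_{t-g}^2$ as an instrument. Under $P^\circ$, its covariance with $z_t^2$ is of order $\omega^2\rho^{2g}$. The product of a recent and a distant shock retains the larger signal $\omega^2\rho^g$, and equating this with $T^{-1/2}$ gives the rate.

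In (ii), the disturbance under the alternative may contain the term $-\omega s_t\sum_{l=1}^i\rho^{l-1}u_{t-l}$. This cancels the contribution of the latest $i$ shocks to $\omega s_tx_{t-1}$, and the envelope allows it as long as $\omega\rho^i\lesssim\lambda^i$. What remains is a delayed random coefficient of size $\omega\rho^i$. The null can imitate it if $(\omega\rho^i)^2\rho^g\lesssim T^{-1/2}$. Solving the two constraints with equality gives $i\approx(1-\kappa)g/2$ and the stated rate. The upper bound shows that no construction conceals more.

**Remark 1.** The lower bounds hold for every $p$, since $\mathcal C_\infty\subset\mathcal C_p$. Boundedness is what makes the upper bounds match exactly. If $24\le p<\infty$ and $\lambda^{1-6/p}<\rho$, the upper bounds hold over $\mathcal C_p^{\rm ex}(a)$ and $\mathcal C_p(a)$ with $\lambda^{1-6/p}$ in place of $\lambda$ in the tests and in $\kappa$. The required changes are listed after the proof of Theorem 2.

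## 3 The Case of Mildly Integrated Predictor

### 3.1 The modified Wald statistic

We now let $k$ depend on $T$, as in Phillips and Magdalinos (2007). The modified statistic $\mathrm W_T^*$ of Nishi (2023a, Section 5.2) corrects for covariance between $e_t^2$ and past values of $u_t$. Covariance between $e_t^2$ and past values of $u_t^2$ is negligible in his local-to-unity setting. The next example shows that it dominates when $k=o(\sqrt T)$.

**Proposition 1.** *Let $u_t$ be i.i.d., bounded and symmetric, with $\mathrm Eu_t^2=1$ and $\mathrm{Var}(u_t^2)>0$. Let $e_t=\xi_tu_{t-1}$, where the $\xi_t$ are i.i.d. uniform on $\{-1,1\}$ and independent of $\{u_t\}$. If $\omega=0$ and $k=o(\sqrt T)$, then $\mathrm W_T^*\to\infty$ in probability.*

### 3.2 A block test and the minimax rate

Let $h$ be the largest power of two not exceeding $1/(1-\hat\rho)$, and let $n=\lfloor T/(4h)\rfloor$. The test accepts if $\hat\rho\notin(0,1)$ or $n=0$. For $b=0,\dots,n-1$, define
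$$
X_b=\frac{x_{4hb}}{\sqrt h},\qquad \hat S_b=\frac1{\sqrt h}\Big(\sum_{t=2h+1}^{3h}\hat z^2_{4hb+t}-\sum_{t=3h+1}^{4h}\hat z^2_{4hb+t}\Big).
$$
Thus $\hat S_b$ measures a change in volatility that starts $2h$ periods after $X_b$ is observed. Let $\widehat{\mathrm{Cov}}$ be the sample covariance over $b$, with divisor $n$, and put
$$
G_T=\max_{F\in\{\sin,\cos\}}\ \sup_{L\in\{1,2,4,\dots\}}\Big|\widehat{\mathrm{Cov}}\big(F(X_b),\sin(\hat S_b/L)\big)\Big|.
$$
The transformations are bounded, so the null bias is of the order of $a(h)$ itself and not a fractional power of it. The two choices of $F$ play the roles of $x_{t-1}$ and $x_{t-1}^2$ in the Wald regression. The supremum over $L$ preserves power against large $\omega$.

**Theorem 3.** *Let $a(j)=Aj^{-\gamma}$ with $A>0$ and $\gamma>6$. Suppose $k\to\infty$ and $k/T\to0$. For every $p\in[12,\infty]$, the minimax rate over both $\mathcal C_p(a)$ and $\mathcal C_p^{\rm ex}(a)$ is*
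$$
r_T=\max\big\{k^{-(2\gamma+3)/4},\ k^{-1/2}T^{-1/4}\big\}.
$$
*It is attained by rejecting when $G_T>K_0(h^{-\gamma}+\sqrt{h/T})$, where $K_0$ depends only on $\epsilon,A,\gamma$ and $M$. The lower bound needs no restriction on $k$.*

The second term is due to sampling error. The first does not involve $T$, because below a small multiple of it the null reproduces an alternative exactly. The two terms are equal at $k=T^{1/(2\gamma+1)}$, which is less than $T^{1/13}$. At $k\asymp T$ the lower bound is $T^{-3/4}$, the rate of the Wald test. Table 1 collects the results.

**Table 1. Minimax rate for $\omega$**

| Root | Envelope and moments | Exogenous $s_t$ | General $s_t$ |
|---|---|---|---|
| fixed, $\rho\le\lambda$ | $A\lambda^j$, bounded | not identified | not identified |
| fixed, $\rho>\lambda$ | $A\lambda^j$, bounded | $T^{-(1-\kappa)/4}$ | $T^{-(1-\kappa)^2/4}$ |
| $1-1/k$, $1\ll k\ll T$ | $Aj^{-\gamma}$, $\gamma>6$, $p\ge12$ | $k^{-(2\gamma+3)/4}\vee k^{-1/2}T^{-1/4}$ | the same |

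## 4 Implications for the Empirical Application

Nishi (2023a) rejects constancy for five predictors of U.S. returns, and his Table 6 reports their roots and GARCH(1,1) estimates. As an informal illustration, we use the sum of the two GARCH slope coefficients in place of $\lambda$. That sum is not an estimate of the joint mixing rate, and Gaussian GARCH innovations are unbounded, so the following numbers are only suggestive.

For the dividend-price ratio and the dividend yield, $(\rho,\lambda)=(0.999,0.985)$. The exponents in Theorem 2 are then 0.23 and 0.22, close to their upper limit of $1/4$. For the book-to-market ratio, $(0.993,0.988)$ gives 0.10 and 0.04. For the default yield spread, $(0.968,0.989)$ falls in the region of Theorem 1. For the payout ratio, both numbers are too close to one to compare. The five rejections may therefore differ considerably in how well they distinguish a random coefficient from ordinary volatility dynamics.

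## 5 Conclusion

We obtained minimax rates for detecting a stationary random slope when conditional heteroskedasticity is restricted only through a mixing envelope and moment bounds. With a fixed root, bounded processes and a geometric envelope, small randomness is uniformly detectable if and only if the root exceeds the decay rate of the envelope. In that case, dependence between the slope and the innovations changes the exponent of the rate. With a mildly integrated root and a polynomial envelope, such dependence leaves the rate unchanged.

Our tests are designed to show that the lower bounds are sharp. They require the envelope to be specified, and their critical values are conservative constants. Calibrating them for finite samples is left for future work.

## Appendix A: Proofs of the Main Results

The positive constants $c,C$ depend only on $M$ and the envelope. In Lemmas A3 and A6 and in the proof of Theorem 2, they may also depend on the fixed $\rho$. The symbols $O,o,O_p$ are uniform over the class, $\beta$ and $\omega$. For $m\in\{0,1,\dots,\infty\}$ we write
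$$
x^{(m)}_{t-1}=\sum_{l=1}^m\rho^{l-1}u_{t-l}.
$$

We use two inequalities from Hall and Heyde (1980). First, if $Y$ is $\mathcal F_{-\infty}^t$-measurable, $Y'$ is $\mathcal F_{t+j}^\infty$-measurable, and $p_1,p_2\in(1,\infty]$ satisfy $1/p_1+1/p_2<1$, then
$$
|\mathrm{Cov}(Y,Y')|\le8\,\alpha(j)^{1-1/p_1-1/p_2}\|Y\|_{p_1}\|Y'\|_{p_2} \tag{A.1}
$$
(their Theorem A.5 and Corollaries A.1 and A.2). Second, the Burkholder and Minkowski inequalities give $\|\sum d_t\|_{p_1}^2\le C\sum\|d_t\|_{p_1}^2$ for an m.d.s. and fixed $2\le p_1<\infty$. In particular $\|x_t\|_{12}\le C\sqrt k$. Also, $k/2\le\mathrm Ex_t^2\le k$.

### Least favorable processes

Let $H(q,q')=\|\sqrt q-\sqrt{q'}\|_{L^2}$. Total variation distance is at most $H$, and $H^2$ is jointly convex and subadditive over products. For $\vartheta\ge0$ put
$$
q_\vartheta(z)=\tfrac12\{f(z-\sqrt\vartheta)+f(z+\sqrt\vartheta)\}.
$$

**Lemma A1.**

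*(i) $H(f(\cdot-v),f(\cdot-v'))\le C|v-v'|$.*

*(ii) $H(q_\vartheta,q_{\vartheta'})\le C|\vartheta-\vartheta'|$.*

*(iii) $\|q_\vartheta-q_{\vartheta'}-(\vartheta-\vartheta')f''/2\|_{L^1}\le C|\vartheta-\vartheta'|\max(\vartheta,\vartheta')$.*

**Proof.** (i) The derivative of $\sqrt f$ is in $L^2$.

(ii) For $\vartheta,\vartheta'\ge1/16$, this follows from (i) and convexity. By the triangle inequality it remains to treat $\vartheta,\vartheta'\le1/16$. With $v=\sqrt\vartheta$,
$$
\partial_vq_{v^2}(z)=\tfrac12\int_{-v}^vf''(z+r)\,dr. \tag{A.2}
$$
We have $|f''|\le C\sqrt f$. Moreover $f(z+r)\le Cq_{v^2}(z)$ for $|r|\le v\le1/4$. This follows from unimodality when $|z|\ge v$, and from $f(z\pm v)\ge f(1/2)$ otherwise. Hence $|\partial_vq_{v^2}|\le Cv\sqrt{q_{v^2}}$. Integrating gives $|\sqrt{q_\vartheta}-\sqrt{q_{\vartheta'}}|\le C|\vartheta-\vartheta'|$ pointwise, and both densities are supported in $[-2,2]$.

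(iii) By (A.2), $\partial_\vartheta q_\vartheta=(4v)^{-1}\int_{-v}^vf''(\cdot+r)\,dr$. By Taylor's formula, this is within $C\vartheta\|f''''\|_{L^1}$ of $f''/2$ in $L^1$. Integrate in $\vartheta$. ∎

In the next two lemmas, $u_t,\xi_t,\xi_t'$ are uniform on $\{-1,1\}$, $\nu_t$ has density $f$, and all these variables are independent. Let $\mathcal G$ be generated by those dated $t\le0$. For any fixed law $Q$ of the future $(u_t,e_t,s_t)_{t\ge j}$,
$$
\alpha(j)\le\mathrm E\,d_{TV}\big(\text{law of the future given }\mathcal G,\ Q\big). \tag{A.3}
$$
This holds because $P(E_1\cap E_2)-P(E_1)P(E_2)=\mathrm E[(1_{E_1}-P(E_1))(P(E_2|\mathcal G)-Q(E_2))]$.

All processes constructed below are stationary, satisfy Assumption 1(iii), and have $|e_t|\le1+\omega k$. When $\omega k\le1$, membership in a class therefore reduces to checking the envelope.

**Lemma A2.** *Let $P_m$ be the law with $e_t=\nu_t+\omega\xi_tx^{(m)}_{t-1}$ and $s_t=\xi_t'$.*

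*(i) Under $P_m$, $\alpha(j)\le C\omega^2k^{3/2}\rho^{j-1}1\{j\le m\}$.*

*(ii) The laws of the data under $(P_m,\beta,0)$ and $(P^\circ,\beta,\omega)$ are within $C\omega^2k\rho^m\sqrt T$ in total variation.*

**Proof.** (i) For $j>m$ the future is independent of $\mathcal G$. Let $j\le m$. For $t\ge j$, let $N_t$ be $x^{(m)}_{t-1}$ with all shocks dated $0$ or earlier deleted. The deleted part has $L^4$ norm at most $C\sqrt k\rho^{t-1}$, so
$$
\|(x^{(m)}_{t-1})^2-N_t^2\|_2\le Ck\rho^{t-1}.
$$
Given $\mathcal G$ and the whole sequence $u$, the $e_t$, $t\ge j$, are independent with densities $q_\vartheta$, $\vartheta=\omega^2(x^{(m)}_{t-1})^2$. Let $Q$ be the law of the future when $N_t$ replaces $x^{(m)}_{t-1}$. Then (A.3), Lemma A1(ii) and Jensen's inequality give
$$
\alpha(j)^2\le C\omega^4k^2\sum_{t\ge j}\rho^{2t-2}\le C\omega^4k^3\rho^{2j-2}.
$$

(ii) Condition on $u$ and apply Lemma A1(ii) to the $T$ independent variables $y_t-\beta x_{t-1}$, using $\|x_{t-1}^2-(x^{(m)}_{t-1})^2\|_2\le Ck\rho^m$. ∎

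In the setting of Theorem 2, put $\theta=\lambda/\rho=\lambda^{1-\kappa}$ and $i_*=\lfloor(1-\kappa)g/2\rfloor$. For $i=i_*+O(1)$,
$$
\lambda^g\asymp T^{-1/2},\qquad\theta^{g/2}\asymp\lambda^i\asymp T^{-(1-\kappa)/4},\qquad\theta^i\asymp T^{-(1-\kappa)^2/4},\qquad\theta^{2i}\rho^{2i+g}\asymp\lambda^g. \tag{A.4}
$$

**Lemma A3.** *Let $i=i_*$ and $\omega=c_0\theta^i$ with $c_0\le1$. There are laws $P^{\rm alt}$ and $P^{\rm null}$, both with $\alpha(j)\le Cc_0\lambda^j$ for all $j$, such that the laws of the data under $(P^{\rm alt},\beta,\omega)$ and $(P^{\rm null},\beta,0)$ are within $Cc_0^2$ in total variation.*

**Proof.** *Step 1: the alternative.* Let $s_t=\xi_t$ and $e_t=\nu_t-\omega\xi_tx^{(i)}_{t-1}$. Argue as in Lemma A2(i), but condition also on $\xi$ and use Lemma A1(i). This gives
$$
\alpha(j)\le C\omega\rho^j1\{j\le i\}\le Cc_0\theta^j\rho^j=Cc_0\lambda^j.
$$
Given $u$, the variables $y_t-\beta x_{t-1}$ are independent with densities $q_{\bar\vartheta_t}$, where
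$$
\bar\vartheta_t=\omega^2\sum_{l,l'>i}\rho^{l+l'-2}u_{t-l}u_{t-l'}\ge0.
$$

*Step 2: the null.* Let $I=\{(l,l'):i<\min(l,l')\le g,\ \max(l,l')\le i+g\}$. Define $\vartheta_t$ by replacing $u_{t-l}u_{t-l'}$ with $1$ in $\bar\vartheta_t$ for every pair outside $I$. Since $2i\le g$, (A.4) gives
$$
0\le\vartheta_t-\bar\vartheta_t\le C\omega^2(\rho^{2g}+\rho^{2i+g})\le Cc_0^2\lambda^g,\qquad0\le\vartheta_t\le\omega^2k^2\rho^{2i}\le C\lambda^{2i}. \tag{A.5}
$$
Let $e_t=\nu_t+\xi_t\sqrt{\vartheta_t}$ and $s_t=\xi_t'$. By Lemma A1(ii), the two laws of the data are within $Cc_0^2\lambda^g\sqrt T\le Cc_0^2$.

*Step 3: mixing of the null.* We have $\alpha(j)=0$ for $j>i+g$, so fix $j\le i+g$. Let $\vartheta^*_t$ be $\vartheta_t$ evaluated at $u_r=1$ for all $r\le0$, and let $Q$ be the corresponding law of the future. Put $J=\{j,\dots,j+i+g\}$. For $t>j+i+g$, the value $\vartheta_t=\vartheta_t^*$ depends only on $(u_r)_{r\ge j}$.

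Let $\mathrm E'$ denote the average over $u_1,\dots,u_{j-1}$, which belong to neither the past nor the future. By (A.3),
$$
\alpha(j)\le\sup_u\Big\|\mathrm E'\Big[\bigotimes_{t\in J}q_{\vartheta_t}-\bigotimes_{t\in J}q_{\vartheta^*_t}\Big]\Big\|_{L^1}.
$$
Telescope the difference of products. In the term indexed by $t$, replace every other factor by $f=q_0$, and replace $q_{\vartheta_t}-q_{\vartheta_t^*}$ by $(\vartheta_t-\vartheta_t^*)f''/2$. By Lemma A1(ii), (iii) and (A.5), the $L^1$ error is at most $Cg\lambda^{2i}|\vartheta_t-\vartheta_t^*|$. Hence
$$
\alpha(j)\le C\sup_u\sum_{t\ge j}|\mathrm E'(\vartheta_t-\vartheta_t^*)|+Cg\lambda^{2i}\sup_u\sum_{t\ge j}|\vartheta_t-\vartheta_t^*|. \tag{A.6}
$$

Diagonal pairs cancel in $\vartheta_t-\vartheta_t^*$. By symmetry we need only count the pairs in $I$ with $l<l'$ and $l'\ge t$. The second sum in (A.6) is thus at most $C\omega^2\rho^{i+j}$. Since $\rho^j=\theta^{-j}\lambda^j$ and $\theta^{-j}\le\theta^{-i-g}\le C\theta^{-i}\lambda^{-2i}$, the second term of (A.6) is at most $Cc_0^2g\lambda^i\lambda^j\le Cc_0^2\lambda^j$.

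In the first sum, $\mathrm E'$ removes every pair with $1\le t-l\le j-1$. Two kinds of pairs remain.

(a) Pairs with $l\ge t$. They exist only if $j\le g$, and they contribute at most $C\omega^2\rho^{2j}$. The inequality $\omega^2\rho^{2j}\le Cc_0^2\lambda^j$ holds at $j=0$ and, by (A.5), at $j=g$. Both sides are log-linear in $j$, so it holds in between.

(b) Pairs with $l\le t-j$. They exist only if $j\le l'-l<g$, and they contribute at most
$$
C\omega^2\sum_{l>i}\rho^l\sum_{t\ge l+j}\sum_{l'\ge t}\rho^{l'}\le C\omega^2\rho^{2i+j}\le Cc_0^2\theta^g\rho^j\le Cc_0^2\lambda^j.
$$
This completes the proof. ∎

### Preliminary bounds for the tests

From here on, the law is in $\mathcal C_{12}(a)$ and $a(j)\le Cj^{-6}$. This covers both envelopes.

**Lemma A4.** *Let $h\ge1$ and let $Y_t$ be $\mathcal F_{-\infty}^t$-measurable. Suppose that for each $j\ge1$ there is an $\mathcal F_{t-jh}^t$-measurable $Y_{t,j}$ with $\|Y_t\|_4+\|Y_{t,j}\|_4\le C$ and $\|Y_t-Y_{t,j}\|_2\le C\exp(-cj)$. Then*
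$$
|\mathrm{Cov}(Y_t,Y_{t'})|\le C(1+|t-t'|/h)^{-3}.
$$

**Proof.** We may assume $t'-t\ge2h$. Replace $Y_{t'}$ by $Y_{t',j}$ with $j=\lfloor(t'-t)/(2h)\rfloor$, at a cost of $C\exp(-cj)$. The remaining gap is at least $(t'-t)/2$. Apply (A.1) with $p_1=p_2=4$. ∎

The OLS estimator need not be centered at $\beta$ when $s_t$ depends on past shocks. Let $\bar s=\mathrm E[s_tx_{t-1}^2]/\mathrm Ex_{t-1}^2$, so that $|\bar s|\le C$. In the proofs of the upper bounds we replace $(\beta,s_t)$ by $(\beta+\omega\bar s,s_t-\bar s)$. This changes neither the data nor the $\sigma$-fields, and afterwards
$$
\mathrm E[s_tx_{t-1}^2]=0,\qquad\mathrm Es_t^2\ge1,\qquad\|s_t\|_p\le C.
$$
In the exogenous class $\bar s=0$. Put $z_t=y_t-\beta x_{t-1}=e_t+\omega s_tx_{t-1}$.

**Lemma A5.** *If $k=o(T)$, then $\hat\rho-\rho=O_p((Tk)^{-1/2})$ and $\hat\beta-\beta=O_p((1+\omega k)(Tk)^{-1/2})$.*

**Proof.** Apply Lemma A4 with $h=\lceil k\rceil$ to $x_{t-1}^2/k$ and $s_tx_{t-1}^2/k$, approximating $x_{t-1}$ by $x_{t-1}^{(jh)}$. This gives $\sum x_{t-1}^2=T\,\mathrm Ex_0^2\,(1+o_p(1))$ and $\sum s_tx_{t-1}^2=O_p(k\sqrt{Tk})$. The martingales $\sum x_{t-1}u_t$ and $\sum x_{t-1}e_t$ are $O_p(\sqrt{Tk})$. ∎

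The next lemma gives the mean of the infeasible cross product $Y_t=z_t^2u_{t-i}u_{t-i-g}$.

**Lemma A6.** *In the setting of Theorem 2:*

*(i) over $\mathcal C^{\rm ex}_\infty(a)$, with $i=1$, $\ \mathrm EY_t=2\omega^2\rho^g(1+o(1))+O(\lambda^g)$;*

*(ii) over $\mathcal C_\infty(a)$, with $i=i_*+O(1)$,*
$$
\mathrm EY_t=2\omega^2\rho^{2i+g-2}(\mathrm Es_t^2+o(1))+O(\omega\theta^i\rho^{2i+g})+O(\lambda^g).
$$

**Proof.** We first show that, for bounded $\mathcal F_0^\infty$-measurable $V$ and $1\le j\le m\le\infty$,
$$
\big|\mathrm E[Vx^{(m)}_{-1}u_{-j}]-\rho^{j-1}\mathrm EV\big|\le C\|V\|_\infty\rho^j\theta^{j/2}. \tag{A.7}
$$
Take $\|V\|_\infty=1$. For $l<j$, split $Vu_{-l}u_{-j}$ at either gap. Since $\mathrm Eu_{-j}=\mathrm E[u_{-l}u_{-j}]=0$, (A.1) bounds its mean by $C\lambda^{\max(l,j-l)}$. For $l\ge j$ its mean is $1\{l=j\}\mathrm EV+O(\lambda^j)$. Because $\lambda<\rho$, these errors weighted by $\rho^{l-1}$ sum to at most $C(\rho\lambda)^{j/2}=C\rho^j\theta^{j/2}$. This proves (A.7).

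(i) By independence,
$$
\mathrm EY_0=\mathrm E[e_0^2u_{-1}u_{-1-g}]+\omega^2\mathrm E[(u_{-1}+\rho x_{-2})^2u_{-1}u_{-1-g}].
$$
The first expectation is $O(\lambda^g)$. Expand the square in the second. The term with $u_{-1}^3$ is $O(\lambda^g)$, and the term with $x_{-2}^2$ vanishes by the m.d.s. property. The cross term is $2\rho^g(1+o(1))$ by (A.7), shifted by one period, with $V=u_{-1}^2$.

(ii) Write $z_0=\zeta+\omega\rho^is_0x_{-i-1}$, where $\zeta=e_0+\omega s_0x_{-1}^{(i)}$ is $\mathcal F_{-i}^0$-measurable. Then
$$
\mathrm EY_0=\mathrm E[\zeta^2u_{-i}u_{-i-g}]+2\omega\rho^i\,\mathrm E[\zeta s_0u_{-i}\,x_{-i-1}u_{-i-g}]+\omega^2\rho^{2i}\,\mathrm E[s_0^2u_{-i}x_{-i-1}^2u_{-i-g}].
$$
The first expectation is $O((1+\omega^2)\lambda^g)$, and $\lambda^g=o(\rho^{2i+g})$ by (A.4).

For the second, use (A.7) shifted by $i$ periods, with $V=\zeta s_0u_{-i}$ and $j=g$. Since $\theta^{g/2}\asymp\lambda^i$, the expectation equals
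$$
\rho^{g-1}\{\mathrm E[\zeta s_0u_{-i}]+O((1+\omega)\lambda^i)\}.
$$
By (A.1), and by (A.7) with $V=s_0^2$ and $j=m=i$,
$$
\mathrm E[\zeta s_0u_{-i}]=O(\lambda^i)+\omega\rho^{i-1}(\mathrm Es_0^2+o(1)).
$$
As $\lambda^i=\theta^i\rho^i$, this yields the first two terms of the claim.

For the third expectation, expand $x_{-i-1}^2$ and consider $\mathrm E[s_0^2u_{-i}u_{-i-l}u_{-i-l'}u_{-i-g}]$ with $1\le l'\le l$. The product of the four shocks has mean zero by the m.d.s. property, so splitting off $s_0^2$ gives the bound $C\lambda^i$. If $l<g$, splitting off $u_{-i-g}$ gives the bound $C\lambda^{g-l}$. The third expectation is therefore at most
$$
C\sum_{l\le g-i}\rho^l\lambda^{g-l}+C\sum_{l>g-i}\rho^l\lambda^i\le C\rho^g\theta^i=o(\rho^g)
$$
in absolute value. ∎

### Block statistics

In the next two lemmas the conditions of Theorem 3 hold, and $h\in[k/4,2k]$ is a nonrandom integer. Let $\pi_t$ equal $h^{-1/2}$ on $(2h,3h]$, $-h^{-1/2}$ on $(3h,4h]$, and zero elsewhere. Then $\sum\pi_t=0$. Since $\rho^h$ stays away from $0$ and $1$, we have for $d=1,2$
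$$
\sum_t\pi_t\rho^{d(t-1)}=\frac{\rho^{2dh}(1-\rho^{dh})^2}{\sqrt h\,(1-\rho^d)}\asymp\sqrt k. \tag{A.8}
$$

**Lemma A7.** *Let $\chi_t$ be $e_t^2$, $e_ts_t$ or $s_t^2$, minus its mean. Then $\|\sum\pi_t\chi_t\|_3\le C$, $\|\sum\pi_t\rho^{t-1-h}\chi_t\|_3\le C$, and $\|\sum\pi_tx_{t-1}^d\chi_t\|_2\le Ck^{d/2}$ for $d=1,2$.*

**Proof.** We use the decomposition of Gordin (1969). By (A.1) and duality, $\|\mathrm E[\chi_{t+j}|\mathcal F_{-\infty}^t]\|_3\le Ca(j)^{1/6}$. This is summable because $\gamma>6$. Hence $\psi_t=\sum_{j\ge1}\mathrm E[\chi_{t+j}|\mathcal F_{-\infty}^t]$ and the m.d.s. $\chi_t'=\chi_t+\psi_t-\psi_{t-1}$ are bounded in $L^3$. For predictable weights $w_t$ with finite support,
$$
\sum w_t\chi_t=\sum w_t\chi'_t+\sum(w_{t+1}-w_t)\psi_t.
$$
The two nonrandom weight sequences satisfy $\sum w_t^2+\sum|w_{t+1}-w_t|\le C$, which proves the first two claims.

For $w_t=\pi_tx_{t-1}^d$ we have $\sum\|w_t\|_6^2\le Ck^d$. Also $\|x_t-x_{t-1}\|_{12}\le C$, so $\|x_t^d-x_{t-1}^d\|_6\le Ck^{(d-1)/2}$ and $\sum\|w_{t+1}-w_t\|_6\le Ck^{d/2}$. Hölder's inequality proves the last claim. ∎

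Let $S_b$ be $\hat S_b$ with $z_t$ in place of $\hat z_t$. Put
$$
\mu=\mathrm E[e_ts_t],\qquad\delta_1=\omega\sqrt k\,(1+\sqrt k\,|\mu|),\qquad\delta_2=\omega^2k^{3/2}.
$$
Write $S_0=U_0+U_1+U_2$, where
$$
U_0=\sum\pi_te_t^2,\qquad U_1=2\omega\sum\pi_te_ts_tx_{t-1},\qquad U_2=\omega^2\sum\pi_ts_t^2x_{t-1}^2.
$$
Also let $V=2\sum\pi_t\rho^{t-1-h}e_ts_t$ and $\bar U_2=\omega^2\mathrm Es_0^2\sum\pi_tx_{t-1}^2$. Lemma A7 and (A.8) give
$$
\begin{gathered}
\|U_0\|_2\le C,\qquad\|U_1\|_2\le C\delta_1,\qquad\|U_2\|_2\le C\delta_2,\qquad\|U_2-\bar U_2\|_2\le C\omega^2k=o(\delta_2),\\
\|V-\mathrm EV\|_3\le C,\qquad|\mathrm EV|\asymp\sqrt k\,|\mu|,\qquad\omega\sqrt k\,\|V\|_3\le C\delta_1.
\end{gathered} \tag{A.9}
$$

**Lemma A8.** *There is a constant $L_0\ge1$ with the following property. If $L$ is the smallest power of two with $L\ge L_0(1+\delta_1+\delta_2)$, then for large $T$*
$$
\max_{F\in\{\sin,\cos\}}\big|\mathrm{Cov}(F(X_0),\sin(S_0/L))\big|\ge c\min(1,\delta_2)-Ca(h).
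$$

**Proof.** Until $L_0$ is fixed, constants do not depend on it. Let $\tilde F=F(X_0)-\mathrm EF(X_0)$ and $\Gamma=\cos(U_0/L)$. Both $\Gamma$ and $V$ are $\mathcal F_{2h+1}^\infty$-measurable, and $\|1-\Gamma\|_2\le C/L$. Taylor's formula at $U_0$, together with (A.1) and (A.9), gives
$$
L\,\mathrm E[\tilde F\sin(S_0/L)]=\mathrm E[\tilde F\Gamma U_1]+\mathrm E[\tilde F\Gamma U_2]+O(La(h))+O\big((\delta_1^2+\delta_2^2)/L\big). \tag{A.10}
$$

*The linear term.* The variable $U_1-\omega x_hV$ is $\mathcal F_{h+1}^\infty$-measurable and has $L^2$ norm at most $C\delta_1$. By (A.1), it contributes $O(\delta_1a(h)^{1/2})$. Next apply (A.1) to $\tilde Fx_h\in L^6$ and $\Gamma V\in L^3$, and use $\mathrm E[x_h|\mathcal F_{-\infty}^0]=\rho^hx_0$. We obtain
$$
\mathrm E[\tilde F\Gamma U_1]=\tau_1\mathrm E[\tilde FX_0]+O(\delta_1a(h)^{1/2}),\qquad\tau_1=\omega\sqrt h\,\rho^h\,\mathrm E[\Gamma V].
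$$
For large $L_0$ we have $\mathrm E\Gamma\ge1/2$, so $|\mathrm E[\Gamma V]|\ge c\sqrt k|\mu|-C$. Therefore
$$
\delta_1\le C(|\tau_1|+\omega\sqrt k),\qquad\text{and hence}\qquad\delta_1^2\le C(|\tau_1|\delta_1+\omega^2k). \tag{A.11}
$$
It follows that $\delta_1^2/L\le C|\tau_1|/L_0+o(\delta_2)$. Since $\omega\sqrt k\,a(h)^{1/2}\le\omega^2k+a(h)$, it also follows that $\delta_1a(h)^{1/2}\le o(|\tau_1|+\delta_2)+Ca(h)$.

*The quadratic term.* By (A.9), $\mathrm E[\tilde F\Gamma U_2]=\mathrm E[\tilde F\bar U_2]+O(\delta_2/L)+o(\delta_2)$. By the m.d.s. property,
$$
\mathrm E[\tilde Fx_{t-1}^2]=h\rho^{2t-2}\mathrm E[\tilde FX_0^2]+\sum_{r=1}^{t-1}\rho^{2(t-1-r)}\mathrm E[\tilde Fu_r^2].
$$
The last sum is $O(\sum_ra(r)^{5/6})=O(1)$. Hence, by (A.8),
$$
\mathrm E[\tilde F\bar U_2]=\tau_2\mathrm E[\tilde FX_0^2]+o(\delta_2),\qquad\tau_2=\omega^2h\,\mathrm Es_0^2\sum\pi_t\rho^{2t-2}\asymp\delta_2.
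$$

*Combining the terms.* The left side of (A.10) now equals $\tau_1\mathrm E[\tilde FX_0]+\tau_2\mathrm E[\tilde FX_0^2]$, up to an error of at most
$$
(C/L_0+o(1))(|\tau_1|+\delta_2)+CLa(h).
$$

Take any sequence of laws in the class, and pass to a subsequence along which $k/(2h)\to v\in[1/4,2]$. The martingale differences $\rho^lu_{-l}/\sqrt h$ sum to $X_0$, and those with $l>k^2$ are negligible. Their fourth moments sum to $O(1/k)$. Their sum of squares has mean tending to $v$ and, by (A.1), variance $O(1/k)$. These conditions imply $X_0\Rightarrow N(0,v)$ by the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2).

By uniform integrability, $(\mathrm E[\tilde FX_0],\mathrm E[\tilde FX_0^2])$ tends to $(v\exp(-v/2),0)$ for $F=\sin$, and to $(0,-v^2\exp(-v/2))$ for $F=\cos$. So the matrix formed by these two rows has a uniformly bounded inverse for large $T$.

Fixing $L_0$ large, we conclude that the maximum in the lemma is at least $c(|\tau_1|+\delta_2)/L-Ca(h)$. Finally, (A.11) and $\omega\sqrt k\le1+\delta_2$ give $L\le C(1+|\tau_1|+\delta_2)$, and the claim follows. ∎

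### Proofs of the theorems and the proposition

Each lower bound uses the following fact. If a null law and an alternative law from the class are within $\epsilon$ in total variation, then every test has $R_T\ge1-\epsilon$.

**Proof of Theorem 1.** For (i), take $P_\infty$ in Lemma A2. For (ii), choose $\omega_0$ so small that $\omega_0k\le1$ and $C\omega_0^2k^{3/2}\rho^{j-1}\le a(j)$ for all $j$.

Nishi's Assumption 4 also requires the long-run covariance matrix of $(u_t,e_t^2)$ to be positive definite. This holds under $P_\infty$, because the i.i.d. component $\nu_t^2$ is uncorrelated at all leads and lags with $u_t$ and with $e_t^2-\nu_t^2$. ∎

**Proof of Theorem 2.** *Lower bounds.* For (i), use Lemma A2 with $m=g$ and $\omega=c_0\theta^{g/2}$. Then $\alpha(j)\le Cc_0^2\theta^g\rho^j1\{j\le g\}\le Cc_0^2\lambda^j$, and the total variation distance is at most $Cc_0^2\lambda^g\sqrt T\le Cc_0^2$. For (ii), use Lemma A3. In both cases take $c_0$ small and apply (A.4).

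*Upper bounds.* By Lemma A5, $g(\hat\kappa-\kappa)=o_p(1)$. Thus $|\hat\imath-i_*|\le1$ with probability tending to one. By a union bound, it suffices to treat a nonrandom $i$, with $i=1$ in (i) and $|i-i_*|\le1$ in (ii). In both cases (A.4) gives $\rho^{2i+g}\asymp T^{-1/2}r_T^{-2}$, where $r_T$ is the claimed rate.

Expand the residuals in $D_T(i)$. Lemma A5 and Hölder's inequality give
$$
D_T(i)=T^{-1/2}\sum_{t>i+g}Y_t+O_p((1+\omega k)^2).
$$
Let $Y_t^0=e_t^2u_{t-i}u_{t-i-g}$. Splitting off the earliest shock gives $|\mathrm EY_t^0|\le C\lambda^g$ and $|\mathrm E[Y^0_tY^0_{t+j}]|\le C\lambda^{\min(j,g)}$. For $j>i+g$, (A.1) gives $|\mathrm{Cov}(Y_t^0,Y_{t+j}^0)|\le C\lambda^{j-i-g}$. Hence
$$
\mathrm{Var}\Big(T^{-1/2}\sum Y_t^0\Big)\le C(1+g\lambda^g)\le C.
$$
Under the null, $Y_t=Y_t^0$, so $D_T(i)=O_p(1)$. The constants used so far are free of $\rho$, and they determine $K_0$.

Under the alternative, apply Lemma A4 with $h=i+g$ to $(Y_t-Y_t^0)/(\omega+\omega^2)$. This gives $\mathrm{Var}(T^{-1/2}\sum(Y_t-Y_t^0))\le C(\omega+\omega^2)^2g$. Therefore
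$$
D_T(i)=(1+o(1))\sqrt T\,\mathrm EY_0+O_p(1+\omega^2g).
$$
By Lemma A6,
$$
\sqrt T\,\mathrm EY_0\ge c(\omega/r_T)^2-C\,\omega/r_T-C.
$$
Moreover $\omega^2g=o((\omega/r_T)^2)$, because $gr_T^2\to0$. For large $K$, the type II error is thus eventually below $\epsilon/2$, uniformly over $\omega\ge Kr_T$. ∎

For Remark 1, note that every expectation in Lemma A6 is a weighted sum of moments of at most six of the variables $u,e,s$. So (A.1) gives the same bounds with $\lambda^{1-6/p}$ in place of $\lambda$, and with $\|V\|_{p/4}$ in (A.7). The covariances of $Y_t^0$ involve eight factors, so their bounds hold with $\lambda^{1-8/p}$ and still have a bounded sum. The condition $p\ge24$ supplies the fourth moments needed in Lemma A4. Nothing else changes.

**Proof of Proposition 1.** We recall the statistic. Regress $\hat z_t^2$ on $(1,x_{t-1},x_{t-1}^2)$, and call the residuals $\hat\eta_t$. Let $\tilde x_{1,t},\tilde x_{2,t}$ be the demeaned versions of $x_{t-1},x_{t-1}^2$, and let $\Sigma$ be their Gram matrix. Then $\mathrm W_T^*=\Phi'\Sigma^{-1}\Phi/\hat\sigma^2$, where the second component of $\Phi$ is
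$$
\Phi_2=\sum\tilde x_{2,t}\hat z_t^2-2\hat\Lambda\sum x_{t-1}.
$$
Here $\hat\sigma^2$ is the Parzen long-run variance estimator of $\hat\eta_t$, with truncation $l_T\asymp T^{1/3}$. The quantity $\hat\Lambda$ is the Parzen-weighted sum of $T^{-1}\sum_t\Delta x_{t-j}\hat\eta_t$ over $1\le j\le l_T$. By the Cauchy–Schwarz inequality, $\mathrm W_T^*\ge\Phi_2^2/(\hat\sigma^2\sum\tilde x_{2,t}^2)$.

Let $\eta_t=e_t^2-1=u_{t-1}^2-1$. By symmetry of $u_t$, the sequences $x_{t-1}\eta_t$, $\Delta x_{t-j}\eta_t$ and $x_{t-1}^2\eta_t-\mathrm{Var}(u_0^2)$ are martingale differences. Lemma A5 gives $\sum(\hat z_t^2-e_t^2)^2=O_p(1)$. Hence
$$
\sum\tilde x_{1,t}\hat z_t^2=O_p(\sqrt{Tk}),\qquad\sum\tilde x_{2,t}\hat z_t^2=T\,\mathrm{Var}(u_0^2)+O_p(k\sqrt T).
$$
The covariance matrix of $(x_t/\sqrt k,x_t^2/k)$ is diagonal. It is bounded below because $\mathrm{Var}(x_t^2)\ge\min\{2,\mathrm{Var}(u_0^2)\}(\mathrm Ex_t^2)^2$. By Lemma A4, its sample version is consistent. The explained sum of squares is therefore $O_p(T/k^2)$, and $T^{-1}\sum(\hat\eta_t-\eta_t)^2=O_p(k^{-2})$.

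The Parzen estimator is a nonnegative quadratic form with norm $O(l_T/T)$, and its mean on the i.i.d. sequence $\eta_t$ is bounded. So $\hat\sigma^2=O_p(1+l_T/k^2)$. Also $\hat\Lambda=O_p(l_T(T^{-1/2}+k^{-1}))=O_p(l_T/k)$ and $\sum x_{t-1}=O_p(k\sqrt T)$. It follows that $\Phi_2/T\to\mathrm{Var}(u_0^2)>0$ in probability, while
$$
\hat\sigma^2\sum\tilde x_{2,t}^2=O_p(T(k^2+l_T))=o_p(T^2).
$$
Hence $\mathrm W_T^*\to\infty$ in probability. ∎

**Proof of Theorem 3.** It suffices to prove the lower bound over $\mathcal C_\infty^{\rm ex}(a)$ and the upper bound over $\mathcal C_{12}(a)$.

*Lower bound.* Let $\omega=c_0r_T$. If $r_T=k^{-1/2}T^{-1/4}$, use Lemma A2 with $m=0$. The null process is i.i.d. with $|e_t|\le1$, and the total variation distance is at most $Cc_0^2$.

Otherwise use $m=\infty$, so that the distance is zero. Then $\omega k\le c_0$ and
$$
\alpha(j)\le Cc_0^2k^{-\gamma}\exp(-j/k)\le Cc_0^2j^{-\gamma}.
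$$
For small $c_0$, the null law therefore belongs to the class.

*Upper bound.* By Lemma A5, $k(1-\hat\rho)\to1$ in probability. With probability tending to one, $h$ is thus one of the at most four powers of two in $[k/4,2k]$. By a union bound we may take it nonrandom. Put $\epsilon_T=h^{-\gamma}+\sqrt{h/T}$. Then $\epsilon_T\to0$ and $\epsilon_T\asymp k^{3/2}r_T^2$.

We have
$$
\hat S_0-S_0=-2(\hat\beta-\beta)\sum\pi_tx_{t-1}z_t+(\hat\beta-\beta)^2\sum\pi_tx_{t-1}^2.
$$
Since $x_{t-1}e_t$ is an m.d.s., the two sums have $L^1$ norms at most $C\sqrt k(1+\omega k)$ and $Ck^{3/2}$. By stationarity and Lemma A5,
$$
n^{-1}\sum_b|\hat S_b-S_b|=O_p\big((1+\omega k)^2T^{-1/2}\big)=O_p\big((1+\delta_2)\sqrt{k/T}\big). \tag{A.12}
$$

Next, delete from the predictor all shocks dated $-m$ or earlier, where $m\ge0$. This changes $X_0$ by $O(\rho^m)$ and $U_2$ by $O(\rho^m\delta_2)$ in $L^2$. It changes $U_1$ by $\omega\rho^{h+m}x_{-m}V$, which is $O(\rho^m\delta_1)$ in $L^2$. So whenever $L\ge1+\delta_1+\delta_2$, Lemma A4 applies, with $4h$ in place of $h$, to $F(X_b)$, to $\sin(S_b/L)$ and to their product. Their autocovariances at a distance of $j$ blocks are at most $C(1+j)^{-3}$.

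Under the null, $\delta_1=\delta_2=0$. By (A.1), every population covariance in $G_T$ is $O(a(h))$. Since $\|\sin(S_b/L)\|_2\le C/L$, the autocovariances of $\sin(S_b/L)$ and of $F(X_b)\sin(S_b/L)$ are at most
$$
C\min\{L^{-2},(1+j)^{-3}\}\le CL^{-1}(1+j)^{-3/2}.
$$
The sample covariance based on $S_b$ therefore has $L^1$ error at most $C(Ln)^{-1/2}$, which is summable over $L=1,2,4,\dots$. Together with (A.12), this gives $G_T=O_p(\epsilon_T)$ and determines $K_0$.

Under the alternative, take the value of $L$ in Lemma A8. The sampling error is $O_p(n^{-1/2})$. By (A.12) and $L\ge1+\delta_2$, replacing $S_b$ by $\hat S_b$ costs $O_p(\sqrt{k/T})$. Hence
$$
G_T\ge c\min(1,\delta_2)-O_p(\epsilon_T).
$$
If $\omega\ge Kr_T$, then $\delta_2\ge cK^2\epsilon_T$. Since $\epsilon_T\to0$, the type II error is eventually below $\epsilon/2$ for large $K$, uniformly over such $\omega$. ∎
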